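# Multi-Rate SVRG for Sum-of-Non-Convex Objectives with Non-Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The terms of a finite sum are seldom equally hard, yet SVRG re-evaluates all of them at every snapshot. We show that, for a convex average of non-convex functions, this can waste a polynomial factor even after acceleration and importance sampling.

We allow each of the $n$ terms its own upper and lower smoothness parameters, and identify one explicit quantity $\Gamma$ that governs the problem. A new variant of SVRG reaches accuracy $\varepsilon$ from unit distance with $O(n\log n+n^{o(1)}\Gamma/\sqrt\varepsilon)$ gradients. Conversely, for every choice of the $2n$ parameters, every randomized algorithm needs $\widetilde\Omega(n+\Gamma/\sqrt\varepsilon)$ gradients. When the $i$-th term is $L_i$-smooth, our result replaces the quadratic mean of the $L_i$ in the best known bound by their power mean of order $2/5$. The saving can be as large as $n^{1-o(1)}$.

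## 1 Introduction

Variance reduction rests on a trade: an occasional pass over all the data pays for many cheap and accurate stochastic steps. How often the pass is needed is decided by the terms whose gradients change fastest, while its price is decided by the total number of terms. On uneven data these two are badly matched. This paper determines, up to subpolynomial factors, how much is gained by separating them.

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}{=}f(x)+\Psi(x)\stackrel{\rm def}{=}\frac1n\sum_{i=1}^nf_i(x)+\Psi(x)\Big\},\tag{1.1}$$

where $f$ and the proximal term $\Psi$ are convex, but the $f_i$ need not be. We are given a starting point $x^\phi$ with $\|x^\phi-x^*\|^2\le\Theta$ for a minimizer $x^*$. The *gradient complexity* of a method is the number of gradients $\nabla f_i$ it computes.

**Examples.** In Lasso and logistic regression, $f_i$ is convex and its smoothness is proportional to the squared norm of the $i$-th data vector. In the shift-and-invert approach to PCA [8], $f_i$ is non-convex and this squared norm controls its negative curvature. In both cases, the parameters are as uneven as the data.

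**Known Results.** Allen-Zhu and Yuan [3] analyzed SVRG [10] and its doubling-epoch variant $\mathtt{SVRG}^{++}$ when every $f_i$ has curvature in $[-l,L]$. If $\Delta$ bounds the initial objective gap, their gradient complexity is

$$O\Big(n\log\frac\Delta\varepsilon+\frac{L\Theta}{\varepsilon}+\frac{Ll\Theta^2}{\varepsilon^2}\Big),\qquad\text{or}\qquad O\Big(\Big(n+\frac L\sigma+\frac{Ll}{\sigma^2}\Big)\log\frac\Delta\varepsilon\Big)$$

under $\sigma$-strong convexity. Accelerated methods have a leading term of the form (coefficient)$\,\times\sqrt{\Theta/\varepsilon}$. For this class the coefficient is $\sqrt{nL}+n^{3/4}(Ll)^{1/4}$. Catalyst [7, 15] attains it up to logarithms, and Katyusha X [1] attains it exactly when $l\ge L$.

If $f_i$ is $L_i$-smooth and possibly non-convex, the best coefficient we know of is $n^{3/4}\sqrt{L_{[2]}}$, due to Katyusha X with importance sampling. Here $L_{[p]}=(\frac1n\sum_iL_i^p)^{1/p}$. This matches the lower bound of Zhou and Gu [20] for the larger class defined by mean-squared smoothness alone.

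**Our Results.** Suppose $f_i$ has curvature in $[-l_i,L_i]$. Define

$$\bar L=\frac1n\sum_iL_i,\qquad\bar l=\frac1n\sum_il_i,\qquad\Lambda=\min\{\bar L,\bar l\},\qquad M_i=\frac{L_i+l_i}{n},$$

and order the terms so that $M_1\ge\dots\ge M_n$. Our complexity measure is

$$\Gamma\stackrel{\rm def}{=}\max_{1\le k\le n}k\sqrt{\nu_k},\qquad\text{where}\quad\nu_k\stackrel{\rm def}{=}\sqrt{\min\{kM_k^2,\ M_k^2+\Lambda M_k\}}.\tag{1.2}$$

We give a direct method, $\mathtt{SVRG}^{\mathtt{tree}}$, with gradient complexity

$$O\Big(n\log n+2^{O(\sqrt{\log n})}\,\Gamma\sqrt{\Theta/\varepsilon}\Big),$$

together with a strongly convex counterpart (Theorem 5.1). We also prove that $\widetilde\Omega(n+\Gamma\sqrt{\Theta/\varepsilon})$ gradients are necessary for *every* list of parameters $(L_i,l_i)$ (Theorem 6.1). The table compares coefficients, omitting constants.

| Parameters | Best earlier coefficient | $\Gamma$ |
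|---|---|---|
| $l_i=L_i$ | $n^{3/4}\sqrt{L_{[2]}}$ [1] | $\max_kk^{5/4}\sqrt{L_k/n}\le n^{3/4}\sqrt{L_{[2/5]}}$ |
| $l_i=L_i=n/i$ | $n$ [1] | $n^{3/4}$ |
| $l_i=L_i=n/i^{5/2}$ | $n$ [1] | $1$ |
| $L_i=L,\ l_i=l$ | $\sqrt{nL}+n^{3/4}(Ll)^{1/4}$ [1, 3, 15] | the same |
| $l_i=0$ | $\sum_i\sqrt{L_i/n}$ [2, 18] | the same up to $\log n$ |

The first three rows show polynomial speed-ups. In the last two rows we claim no speed-up, and Theorem 6.1 shows that only logarithmic ones are possible. We do not know whether the factor $2^{O(\sqrt{\log n})}$ is necessary in general. Section 5.1 gives cases in which it can be replaced by a constant or a polylogarithm. Our results are theoretical, and we have not optimized constants.

**Roadmap.** Sections 2 and 3 cover related work and notation. Section 4 presents the algorithm for a sum that is already split into blocks. Section 5 chooses the blocks and states the main theorem, and Section 6 states the lower bound. The proofs are in the appendix.

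## 2 Other Related Work

For convex $f_i$ with a common $L$, the complexity $O(n\log\log n+\sqrt{nL\Theta/\varepsilon})$ is achieved in [17] and [5]. For convex $f_i$ with different $L_i$, sampling in proportion to $\sqrt{L_i}$ is used by [2] for linear models and by [18] for general strongly convex sums. These analyses need convexity of each term.

Evaluating different summands at different rates is the idea of *gradient sliding* [13, 14]. Kovalev et al. [11] allow one of two summands to be non-convex, and Kovalev and Borodich [12] apply sliding recursively to several summands. Sliding charges a summand according to its own smoothness. We charge a block of terms according to the variance of sampling from it, which can be far smaller. Nested snapshots appear in SNVRG [21], where they correspond to different batch sizes for a single non-convex sum.

Our upper bound borrows four ingredients:

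- doubling epochs, and variance bounds obtained by adding or subtracting a quadratic, from [3];
- the view of a whole epoch as one long gradient step, from [1];
- the accelerated proximal point iteration [9];
- measuring variance by a Bregman divergence to an exact proximal point, as in [5].

What is new is a form of the long-step inequality that survives nesting and absorbs the noise of one block at each level.

Our lower bound uses Nesterov's chain [4] with flat regions, as in Woodworth and Srebro [19]. The instances of [20] control only mean-squared smoothness, so they do not respect prescribed individual parameters. Hiding a signal in slightly biased columns with exact sums is the idea of Peng, Tang and Jia [16], who treat non-convex and Polyak–Łojasiewicz objectives. We place such columns on a binary tree in order to keep the average convex.

## 3 Notations

All norms are Euclidean, and $n\ge2$. The function $\Psi$ is proper, convex and lower semicontinuous. For differentiable $q$, let

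$$D_q(x,u)=q(x)-q(u)-\langle\nabla q(u),x-u\rangle,$$

and write $D=D_f$. Following [3], $f_i$ is *$L_i$-upper and $l_i$-lower smooth*, for $L_i,l_i\ge0$, if

$$-\tfrac{l_i}2\|x-u\|^2\le D_{f_i}(x,u)\le\tfrac{L_i}2\|x-u\|^2\qquad\forall x,u\in\mathbb R^d.$$

We assume $\bar L>0$. Since $D\ge0$, we have $D_{f_i}\ge-\sum_{k\ne i}D_{f_k}$, so every $f_i$ is $n\bar L$-lower smooth. We therefore assume $l_i\le n\bar L$ without loss of generality. In particular, $M_i\le2\bar L$.

We use two textbook facts [4]. First, $\nabla f_i$ is $\max\{L_i,l_i\}$-Lipschitz. Second, a convex $\beta$-smooth function $q$ satisfies

$$\|\nabla q(x)-\nabla q(u)\|^2\le2\beta D_q(x,u).\tag{3.1}$$

## 4 $\mathtt{SVRG}^{\mathtt{tree}}$ for Objectives Split into Blocks

In this section the terms come in blocks, each with its own variance parameter.

**Definition 4.1.** A *block structure of type $\theta\in\{0,1\}$* is a partition of $[n]$ into non-empty sets $B_1,\dots,B_J$, together with numbers $\mu_1\ge\dots\ge\mu_J>0$, such that for all $j,x,u$,

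$$\frac1{n^2}\sum_{i\in B_j}\|\nabla f_i(x)-\nabla f_i(u)\|^2\le\theta\mu_jD(x,u)+\mu_j^2\|x-u\|^2.\tag{4.1}$$

Its *size* is $S=\sum_j|B_j|\sqrt{\mu_j}$.

Raising each $\sqrt{\mu_j}$ to at least $S/n$ preserves (4.1) and at most doubles $S$. So we assume $\sqrt{\mu_j}\ge S/(2n)$.

For $i\in B_j$, set $p_i=\sqrt{\mu_j}/S$; these numbers sum to one. Let $N_j$ be the power of two in $[S/\sqrt{\mu_j},\,2S/\sqrt{\mu_j})$, and let $N_0=1$. Then $m_j=N_j/N_{j-1}$ is a positive integer and $N_J<4n$. Finally, set

$$\eta=2^{-6J-12}/S^2,\qquad H_j=\eta N_j^2,\qquad c_j=2^{-5j-2}.$$

Block $j$ keeps its own snapshot $w_j$. Whenever $w_j$ is set, we compute $\widetilde\nabla_j=\frac1n\sum_{i\in B_j}\nabla f_i(w_j)$.

---

**Algorithm 1** $\mathtt{SVRG}^{\mathtt{tree}}(x^\phi,K)$

Run $\mathtt{Momentum}(J,x^\phi,K)$ and return its last point $x^K$.

$\mathtt{Momentum}(j,y,m)$:

1. Set $\gamma\leftarrow c_jH_j$ and $x^0\leftarrow z^0\leftarrow y$. Write $A_k=\gamma k(k+1)/2$.
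2. For $k=1,\dots,m$:
   - $y^k\leftarrow\frac{k-1}{k+1}x^{k-1}+\frac2{k+1}z^{k-1}$
   - $(x^k,g^k)\leftarrow\mathtt{Call}(j,y^k)$
   - $z^k\leftarrow z^{k-1}-\gamma k\,g^k$

$\mathtt{Call}(j,y)$ for $j\ge1$:

1. Set $w_j\leftarrow y$. Until this call ends, update $w_j$ by the snapshot rule below.
2. Run $\mathtt{Momentum}(j-1,y,m_j)$. With its weights, let $A=\sum_{k=1}^{m_j}A_k$.
3. Return $x=\frac1A\sum_{k=1}^{m_j}A_kx^k$ and $g=\frac1A\sum_{k=1}^{m_j}(y-z^k)$.

$\mathtt{Call}(0,y)$, which we call a *step*:

1. Draw $i$ with probability $p_i$, and let $B_r$ be its block.
2. $\xi\leftarrow\sum_{j=1}^J\widetilde\nabla_j+\frac1{np_i}\big(\nabla f_i(y)-\nabla f_i(w_r)\big)$
3. $x\leftarrow\arg\min_u\big\{\frac1{2\eta}\|u-y\|^2+\langle\xi,u\rangle+\Psi(u)\big\}$
4. Return $x$ and $g=(y-x)/\eta$.

---

**Snapshot Rule.** A level-$j$ call performs $N_j$ steps. Denote their inputs by $y_t$ and their output points by $x_t$, in chronological order. Note that $y_1=y$. Unrolling the averages, the call returns $x=\sum_t\omega_tx_t$ for deterministic positive weights $\omega_t$ that sum to one. Let $\Omega_t=\omega_1+\dots+\omega_t$.

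If $\theta=0$, the snapshot $w_j$ stays at $y$ throughout the call.

If $\theta=1$, we divide the steps into epochs. The first epoch is step 1 alone. If an epoch ends at step $t$, the next one ends at the first $t'$ with $\Omega_{t'}\ge2\Omega_t$, or at $N_j$ if there is no such $t'$. At the start of each new epoch, $w_j$ becomes the $\omega$-weighted average of the points $y_t$ of the preceding epoch.

The guarantee for this algorithm is the following.

**Theorem 4.2.** *Suppose $f$ is convex and a block structure of type $\theta$ is given. For every $K\ge1$, with $T=KN_J$, the output of $\mathtt{SVRG}^{\mathtt{tree}}(x^\phi,K)$ satisfies*

$$\mathbb E[F(x^K)-F(x^*)]\le\frac{2^{11J+14}S^2\|x^\phi-x^*\|^2}{T^2},$$

*and the gradient complexity is $O(T(1+\theta\log n))$. In particular, expected error $\varepsilon$ is reached with gradient complexity*

$$O\Big(\big(n+2^{6J}S\sqrt{\Theta/\varepsilon}\big)(1+\theta\log n)\Big).$$

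The iterates do not depend on $\varepsilon$ or $\Theta$, so the method can be stopped after any top-level call. It stores $O(J)$ vectors.

**High-Level Techniques.** For a non-convex term, a snapshot is useful only while the iterates stay close to it. Momentum destroys this closeness. We therefore give each level its own momentum, which is applied only *between* calls of that level. A level-$j$ call starts from rest, so it moves only as far as its own gradients push it.

Each call satisfies the inequality of a gradient step of length about $H_j$, with a spare term that measures how far its iterates moved. To obtain this term, we average the accelerated guarantee over all stopping times $k\le m_j$. The spare term pays for the noise of block $j$. The noise of slower blocks is passed up the recursion, and none is left at the top. Each level loses a constant factor, which explains the $2^{O(J)}$.

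The proof of Theorem 4.2 is in Appendix A.

## 5 $\mathtt{SVRG}^{\mathtt{tree}}$ for Arbitrary Upper and Lower Smoothness

We now return to the parameters $(L_i,l_i)$. Let $\theta=1$ if $\bar l<\bar L$, and $\theta=0$ otherwise. Our main result is the following.

**Theorem 5.1.** *Suppose $f$ is convex and each $f_i$ is $L_i$-upper and $l_i$-lower smooth in Problem (1.1). With a suitable block structure, $\mathtt{SVRG}^{\mathtt{tree}}$ outputs $x$ with $\mathbb E[F(x)-F(x^*)]\le\varepsilon$ in gradient complexity*

$$O\Big(n(1+\theta\log n)+2^{O(\sqrt{\log n})}\,\Gamma\sqrt{\Theta/\varepsilon}\Big).$$

*If $F$ is $\sigma$-strongly convex, $F(x^\phi)-F(x^*)\le\Delta$ and $\varepsilon\le\Delta/2$, then restarting the method gives the same guarantee in gradient complexity*

$$O\Big(\Big(n(1+\theta\log n)+2^{O(\sqrt{\log n})}\frac{\Gamma}{\sqrt\sigma}\Big)\log\frac\Delta\varepsilon\Big).$$

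The theorem rests on a variance bound for every tail of the sorted list of terms.

**Lemma 5.2.** *For every $a\in[n]$, the set $\{a,\dots,n\}$ satisfies (4.1) with $\mu=9\Gamma^2/a^2$.*

Both statements are proved in Appendix B.

### 5.1 Additional Improvements and an Application

Other choices of blocks reduce the overhead.

**One block.** The choice $J=1$, $\theta=0$, $\mu_1=(\sum_iM_i^2)^{1/2}$ is always valid. When $l_i=L_i$, Theorem 4.2 then gives $O(n+n^{3/4}\sqrt{L_{[2]}\Theta/\varepsilon})$. So the bound of Katyusha X is the one-block case of ours, with no extra factor.

By (B.2) and (B.3) below, $\mu_1=4M_1+2\sqrt{M_1\Lambda}$ is also valid, with $\theta$ as in Theorem 5.1. In the uniform setting of [3], this gives

$$O\Big(n+\big(\sqrt{nL}+n^{3/4}(Ll)^{1/4}\big)\sqrt{\Theta/\varepsilon}\Big)$$

for $l\ge L$, and $\log n$ times this for $l<L$.

**Power laws.** Let $L_i=l_i=n\,i^{-\alpha}$ for a fixed $\alpha\in(\frac12,\frac52)$, and put $\beta=\frac\alpha2-\frac14\in(0,1)$. Then $\Gamma$ has order $n^{1-\beta}$. The tail starting at $a$ satisfies (4.1) with $\theta=0$ and $\sqrt\mu=O(a^{-\beta})$.

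Cut the list at $a_j=n^{1-\beta^j}$ until $a_j\ge n/2$, and let the remainder be the last block. There are $O(\log\log n)$ blocks. Since $a_ja_{j-1}^{-\beta}=n^{1-\beta}$, each contributes $O(n^{1-\beta})$ to $S$. Our coefficient is thus $n^{1-\beta}\,\mathrm{polylog}(n)$, whereas that of [1] has order $n$.

**PCA.** Let $\Sigma=\frac1n\sum_ia_ia_i^T$ have largest eigenvalue $\lambda$, with $\|a_1\|\ge\dots\ge\|a_n\|$. Shift-and-invert repeatedly minimizes the $\delta$-strongly convex function $\frac12x^T((\lambda+\delta)I-\Sigma)x+b^Tx$, where $0<\delta\le\lambda$. Write it as the average of

$$f_i(x)=\frac{(\lambda+\delta)\|a_i\|^2}{2\operatorname{tr}\Sigma}\|x\|^2-\frac12\langle a_i,x\rangle^2+b^Tx.$$

We can take $M_k\le3\|a_k\|^2/n\le3\lambda$ and $\Lambda\le2\lambda$, so

$$\Gamma=O\Big(\max_kk\big(\lambda\|a_k\|^2/n\big)^{1/4}\Big).$$

Each minimization takes time $n^{o(1)}d\,(n+\Gamma/\sqrt\delta)\log(\Delta/\varepsilon)$. Because $k\|a_k\|^2\le n\operatorname{tr}\Sigma$, this $\Gamma$ is at most of the order of the coefficient $n^{3/4}(\lambda\operatorname{tr}\Sigma)^{1/4}$ of accelerated SVRG [8]. It is smaller by a factor $n^{(\alpha-1)/4}$ when $\|a_k\|^2\propto k^{-\alpha}$ with $1<\alpha\le4$.

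## 6 A Lower Bound for Every Choice of Smoothness Parameters

In this section, a query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm may be randomized and adaptive, and may query any point.

**Theorem 6.1.** *Fix any parameters $(L_i,l_i)_{i\in[n]}$ as in Section 3, and let $0<\varepsilon\le\bar L\Theta/10$. Suppose an algorithm makes at most $T$ queries and returns an $\varepsilon$-approximate minimizer with probability at least $4/5$ on every instance of (1.1) with these parameters, $\Psi=0$ and $\|x^\phi-x^*\|^2\le\Theta$, in every dimension. Then*

$$T=\Omega\Big(n+\frac{\Gamma\sqrt{\Theta/\varepsilon}}{\log^3(n\bar L\Theta/\varepsilon)}\Big).$$

By Markov's inequality, the theorem also applies to algorithms with expected error $\varepsilon/5$. Adding the known term $\Psi(x)=\frac\sigma2\|x-x^\phi\|^2$ with $\sigma=\varepsilon/\Theta$ shows that $\Gamma/\sqrt\sigma$ is likewise necessary, up to logarithms, in the strongly convex case.

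**High-Level Techniques.** Let $k$ attain the maximum in (1.2). We hide a chain function along a random path in a binary tree. Every edge of the tree appears in about $b^2$ of the first $k$ terms, where $b\approx\nu_k/M_k$. These contributions cancel exactly off the path, and leave curvature of order $bM_k$ on it. Detecting a deviation of $b$ in a count of $b^2$ takes $\widetilde\Omega(k)$ queries, and the path has length about $\sqrt{\nu_k\Theta/\varepsilon}$. A counting argument shows that these two costs multiply. The proof is in Appendix C.

# Appendix

## A Convergence Analysis for Section 4

We first check that $f$ is $\mathcal L$-smooth for $\mathcal L=2S^2$. Let $\beta<\infty$ be the best Lipschitz constant of $\nabla f$. By Cauchy–Schwarz and (4.1),

$$\|\nabla f(x)-\nabla f(u)\|\le\sum_j\sqrt{|B_j|}\Big(\sqrt{\mu_jD(x,u)}+\mu_j\|x-u\|\Big)\le\big(S\sqrt{\beta/2}+S^2\big)\|x-u\|.$$

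Hence $\beta\le S\sqrt{\beta/2}+S^2$, which gives $\beta\le2S^2$.

Consider a level-$j$ call with input $y$, output $(x,g)$, and steps $(y_t,x_t)$ with weights $\omega_t$. Let $w_{r,t}$ be the snapshot of block $r$ at step $t$; it is determined before that step. Define

$$\Phi=\sum_t\omega_t\big(F(x_t)+\mathcal L\|x_t-y_t\|^2\big),\qquad W=\|x-y\|^2+\sum_t\omega_t\|y_t-y\|^2,$$

$$\mathcal E=H_j\|g\|^2+\frac W{H_j},\qquad V_r=\sum_t\omega_t\,\frac{N_r}{n^2}\sum_{i\in B_r}\|\nabla f_i(y_t)-\nabla f_i(w_{r,t})\|^2,$$

and $V_{>j}=\sum_{r>j}V_r$. Convexity gives $F(x)\le\Phi$. The algorithm has finitely many random outcomes and every $x_t$ lies in $\operatorname{dom}\Psi$, so all expectations below are finite.

We prove the following by induction on $j$. Conditionally on any history before a level-$j$ call, for all $u\in\operatorname{dom}\Psi$,

$$\mathbb E\big[\Phi-F(u)+\langle g,u-y\rangle+c_j\mathcal E\big]\le2^j\eta N_j\,\mathbb E[V_{>j}].\tag{$I_j$}$$

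The base case is the usual analysis of one proximal stochastic step.

**Lemma A.1.** *$(I_0)$ holds.*

*Proof.* Let $e=\nabla f(y)-\xi$. Then $\mathbb E[e]=0$. Also $\mathbb E\|e\|^2\le V_{>0}$, because variance is at most the second moment and $1/p_i\le N_r$ for $i\in B_r$. We have

$$\begin{aligned}F(x)-F(u)&\overset{①}{\le}\langle e+g,x-u\rangle+\frac{\mathcal L}2\|x-y\|^2\\&\overset{②}{\le}\langle e+g,y-u\rangle+\eta\|e\|^2-\Big(\frac3{4\eta}-\frac{\mathcal L}2\Big)\|x-y\|^2.\end{aligned}$$

Here ① uses the smoothness and convexity of $f$, and $g-\xi\in\partial\Psi(x)$. Inequality ② uses $\langle g,x-y\rangle=-\|x-y\|^2/\eta$ and Young's inequality for $\langle e,x-y\rangle$.

Add $\mathcal L\|x-y\|^2$ to both sides and take expectations. The claim follows from $\frac32\mathcal L\le\frac1{4\eta}$ and $c_0\mathcal E=\frac1{2\eta}\|x-y\|^2$. □

In a run of $\mathtt{Momentum}$, a superscript $k$ marks the quantities of its $k$-th call.

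**Lemma A.2.** *If $(I_j)$ holds, then $\mathtt{Momentum}(j,y,m)$ satisfies, for all $k\le m$ and $u\in\operatorname{dom}\Psi$,*

$$\mathbb E\Big[A_k\big(\Phi^k-F(u)\big)+\frac{\|z^k-u\|^2-\|y-u\|^2}2+\frac{c_j}{H_j}Q_k\Big]\le2^j\eta N_j\sum_{s\le k}A_s\mathbb E[V^s_{>j}],$$

*where $Q_k=\sum_{s\le k}A_sW^s$.*

*Proof.* Put $a_s=A_s-A_{s-1}=\gamma s$, so that $A_sy^s=A_{s-1}x^{s-1}+a_sz^{s-1}$. Apply $(I_j)$ to the $s$-th call at the point $u$ with weight $a_s$. For $s\ge2$, apply it also at the point $x^{s-1}$, which is determined before that call, with weight $A_{s-1}$. Add the two and use $F(x^{s-1})\le\Phi^{s-1}$. We find that the expectation of

$$A_s(\Phi^s-F(u))-A_{s-1}(\Phi^{s-1}-F(u))+a_s\langle g^s,u-z^{s-1}\rangle+\gamma A_s\|g^s\|^2+\frac{c_j}{H_j}A_sW^s$$

is at most $2^j\eta N_jA_s\mathbb E[V^s_{>j}]$. The second term is absent for $s=1$. Since $\gamma A_s\ge a_s^2/2$,

$$a_s\langle g^s,u-z^{s-1}\rangle+\gamma A_s\|g^s\|^2\ge\tfrac12\|z^s-u\|^2-\tfrac12\|z^{s-1}-u\|^2.$$

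Summing over $s\le k$ proves the lemma. □

The next lemma shows that averaging over $k$ reproduces the shape of $(I_j)$ one level higher.

**Lemma A.3.** *If $(I_{j-1})$ holds, then a level-$j$ call satisfies, for all $u\in\operatorname{dom}\Psi$,*

$$\mathbb E\big[\Phi-F(u)+\langle g,u-y\rangle+2c_j\mathcal E\big]\le2^{j-1}\eta N_j\,\mathbb E[V_j+V_{>j}].\tag{A.1}$$

*Proof.* Write $m=m_j$, $c=c_{j-1}$, $H=H_{j-1}$ and $\gamma=cH$. Then $H_j=m^2H$ and $A=\sum_kA_k\ge\gamma m^3/6$. Let

$$Z=\sum_{k=1}^m\|z^k-y\|^2,\qquad Q=\sum_{k=1}^mQ_k.$$

Note that $\Phi=\frac1A\sum_kA_k\Phi^k$ and $V_r=\frac1A\sum_kA_kV_r^k$. Also,

$$\tfrac12\|z^k-u\|^2-\tfrac12\|y-u\|^2=\langle y-z^k,u-y\rangle+\tfrac12\|z^k-y\|^2.$$

Sum Lemma A.2, at level $j-1$, over $k\le m$ and divide by $A$. Each noise term appears at most $m$ times and $mN_{j-1}=N_j$, so

$$\mathbb E\Big[\Phi-F(u)+\langle g,u-y\rangle+\frac Z{2A}+\frac{cQ}{HA}\Big]\le2^{j-1}\eta N_j\,\mathbb E[V_j+V_{>j}].\tag{A.2}$$

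It remains to bound $\mathcal E$ in terms of $Z$ and $Q$. First, $\|g\|^2\le mZ/A^2$, so

$$cH_j\|g\|^2=\gamma m^2\|g\|^2\le6Z/A.\tag{A.3}$$

Second, unrolling the definition of $y^k$ gives

$$A_k(y^k-y)=\sum_{s\le k}a_s(z^{s-1}-y)+\sum_{s<k}A_s(x^s-y^s).$$

We have $\sum_{s\le k}a_s=A_k$, $a_s\le\gamma m$, $\sum_{s<k}A_s\le mA_k$ and $\|x^s-y^s\|^2\le W^s$. By Cauchy–Schwarz, the two sums have squared norms at most $A_k\gamma mZ$ and $mA_kQ_k$. Therefore

$$A_k\|y^k-y\|^2\le2\gamma mZ+2mQ_k.$$

By convexity and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,

$$AW\le\sum_kA_k\big(4\|y^k-y\|^2+2W^k\big)\le8\gamma m^2Z+10mQ.\tag{A.4}$$

Combining (A.3), (A.4) and $c\le1/4$, we get

$$c\,\mathcal E\le(6+8c^2)\frac ZA+\frac{10cQ}{HA}\le13\Big(\frac Z{2A}+\frac{cQ}{HA}\Big).$$

Since $2c_j=c/16$, inequality (A.2) implies (A.1). □

To remove $V_j$ from (A.1), we need one property of the snapshot rule.

**Lemma A.4.** *Let $\theta=1$. A level-$j$ call has at most $2+3\log_2N_j$ epochs, and every convex function $h\ge0$ satisfies*

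$$\sum_t\omega_th(w_{j,t})\le15\sum_t\omega_th(y_t).$$

*Proof.* A step is identified by its loop counters $(k_1,\dots,k_j)$. Its weight is

$$\prod_{r\le j}\frac{3k_r(k_r+1)}{m_r(m_r+1)(m_r+2)}.$$

In particular $\omega_1\ge N_j^{-3}$. The cumulative weight at least doubles in every epoch other than the first and last, which bounds the number of epochs.

From one step to the next, one counter increases by one and the lower counters reset to one. So $\omega_{t+1}\le3\omega_t$, and hence $\Omega_{t+1}\le4\Omega_t$.

Suppose a non-final epoch ends at $t$. Its weight is at least $\Omega_t/2$. The next epoch ends at some $t'$ with $\Omega_{t'}\le4\Omega_{t'-1}\le8\Omega_t$, so its weight is at most $7\Omega_t$. Thus each epoch weighs at most 14 times its predecessor. By Jensen's inequality, all epochs after the first contribute at most $14\sum_t\omega_th(y_t)$ in total. The first contributes $\omega_1h(y_1)$. □

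**Lemma A.5.** *For $1\le j\le J$, $(I_{j-1})$ implies $(I_j)$.*

*Proof.* Write $H=H_j$ and $\mu=\mu_j$. Our parameters satisfy $\mu H\le4\eta S^2=2^{-6J-10}$. Split the right side of (A.1) as $X+Y$, where

$$X=2^{j-1}\eta N_j\mathbb E[V_j],\qquad Y=2^{j-1}\eta N_j\mathbb E[V_{>j}].$$

For the analysis, define

$$\hat x=\arg\min_u\Big\{F(u)+\frac{\|u-y\|^2}{2H}\Big\},\qquad\zeta=\frac{y-\hat x}H\in\partial F(\hat x),\qquad R=\|y-\hat x\|.$$

These are determined before the call. Let $G=\Phi-F(\hat x)-\langle\zeta,x-\hat x\rangle$, which is non-negative. By Young's inequality,

$$\Phi-F(\hat x)+\langle g,\hat x-y\rangle=G+\frac{R^2}H+\langle\zeta,x-y\rangle+\langle g,\hat x-y\rangle\ge G+\frac{R^2}{2H}-\mathcal E.$$

So (A.1) at $u=\hat x$ gives $\mathbb E[G]+\frac{R^2}{2H}\le\mathbb E[\mathcal E]+X+Y$. As $W/H\le\mathcal E$, we obtain

$$\mathbb E\Big[G+\frac{W+R^2}H\Big]\le3\big(\mathbb E[\mathcal E]+X+Y\big).\tag{A.5}$$

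We next bound $X$ by the left side of (A.5). For every step,

$$\begin{aligned}D(y_t,\hat x)&\overset{①}{\le}2D(x_t,\hat x)+\mathcal L\|x_t-y_t\|^2\\&\overset{②}{\le}2\big(F(x_t)-F(\hat x)-\langle\zeta,x_t-\hat x\rangle\big)+\mathcal L\|x_t-y_t\|^2.\end{aligned}$$

Here ① follows from the $\mathcal L$-smoothness of $D(\cdot,\hat x)$, Young's inequality and (3.1). Inequality ② holds because $\zeta-\nabla f(\hat x)\in\partial\Psi(\hat x)$. Averaging gives $\sum_t\omega_tD(y_t,\hat x)\le2G$. Hence the convex function $h(v)=\theta\mu D(v,\hat x)+\mu^2\|v-\hat x\|^2$ satisfies

$$\sum_t\omega_th(y_t)\le2\mu G+2\mu^2(W+R^2).$$

Comparing both gradients in $V_j$ with $\nabla f_i(\hat x)$ and using (4.1), we get

$$V_j\le2N_j\sum_t\omega_t\big(h(y_t)+h(w_{j,t})\big)\le64N_j\mu\Big(G+\frac{W+R^2}H\Big).$$

The last inequality uses $\mu\le1/H$, together with Lemma A.4 if $\theta=1$, or $h(w_{j,t})=h(y)=\mu^2R^2$ if $\theta=0$. With (A.5), this yields

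$$X\le3\cdot2^{j+5}\mu H\big(\mathbb E[\mathcal E]+X+Y\big)\le\frac{c_j}2\big(\mathbb E[\mathcal E]+X+Y\big).$$

Thus $X\le c_j\mathbb E[\mathcal E]+Y$. Substituting into (A.1) gives $(I_j)$, whose right side is $2Y$. □

*Proof of Theorem 4.2.* By Lemmas A.1 and A.5, $(I_J)$ holds, and $V_{>J}=0$. Lemma A.2 with $k=K$ and $u=x^*$ gives

$$\mathbb E[F(x^K)-F(x^*)]\le\frac{\|x^\phi-x^*\|^2}{2A_K}\le\frac{\|x^\phi-x^*\|^2}{c_J\eta N_J^2K^2},$$

which is the claimed error bound.

Each of the $T$ steps computes two gradients. There are $T/N_j$ calls at level $j$, and each sets $w_j$ at most $O(1+\theta\log n)$ times, at a cost of $|B_j|$ gradients each time. Since $\sum_j|B_j|/N_j\le\sum_ip_i=1$, the total is $O(T(1+\theta\log n))$.

For the last claim, take the smallest $K$ for which the error bound is at most $\varepsilon$, and recall that $N_J<4n$. □

## B Convergence Analysis for Section 5

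*Proof of Lemma 5.2.* Fix $x,u$. Let $r=\|x-u\|$, $D=D(x,u)$ and $d_i=\frac1n\|\nabla f_i(x)-\nabla f_i(u)\|$. All sums are restricted to $i\le n$. We derive three bounds for each $k$.

Since $d_i\le M_ir$,

$$\sum_{k\le i<2k}d_i^2\le kM_k^2r^2.\tag{B.1}$$

Next, $q_i=\frac1n(f_i+\frac{l_i}2\|\cdot\|^2)$ is convex and $M_i$-smooth. By (3.1),

$$d_i^2\le4M_iD_{q_i}(x,u)+2(l_i/n)^2r^2.$$

The numbers $D_{q_i}(x,u)$ are non-negative, and their sum over all $i\in[n]$ is $D+\bar lr^2/2$. Also $l_i/n\le M_k$ for $i\ge k$. Hence

$$\sum_{i\ge k}d_i^2\le4M_kD+4M_k\bar lr^2.\tag{B.2}$$

The same argument applies to $q_i=\frac1n(\frac{L_i}2\|\cdot\|^2-f_i)$, whose divergences sum to $\bar Lr^2/2-D\le\bar Lr^2/2$. It gives

$$\sum_{i\ge k}d_i^2\le4M_k\bar Lr^2.\tag{B.3}$$

Combine (B.1) with (B.2) if $\theta=1$, and with (B.3) if $\theta=0$. Since $M_k\le\nu_k\le\Gamma^2/k^2$,

$$\sum_{k\le i<2k}d_i^2\le4\theta\nu_kD+4\nu_k^2r^2\le\frac{4\theta\Gamma^2}{k^2}D+\frac{4\Gamma^4}{k^4}r^2.$$

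Summing over $k=a,2a,4a,\dots$ gives at most $\frac{16}3\theta\frac{\Gamma^2}{a^2}D+\frac{64}{15}\frac{\Gamma^4}{a^4}r^2$, which proves the lemma. □

*Proof of Theorem 5.1.* Let $J_0=\lceil\sqrt{\log_2(n+1)}\rceil$ and $b=2^{J_0}$, so that $b^{J_0}>n$. Take the non-empty sets among

$$B_j=\{i\in[n]:b^{j-1}\le i<b^j\},\qquad\text{with}\quad\sqrt{\mu_j}=3\Gamma/b^{j-1}.$$

By Lemma 5.2, they form a block structure of type $\theta$, with $J\le J_0$ and $S\le3J_0b\,\Gamma$. The first claim follows from Theorem 4.2, because $2^{7J_0}J_0\log n=2^{O(\sqrt{\log n})}$.

If $F$ is $\sigma$-strongly convex, then $\|x-x^*\|^2\le\frac2\sigma(F(x)-F(x^*))$ for every starting point $x$. So by Theorem 4.2, a run with $T=O(n+2^{6J}S/\sqrt\sigma)$ halves the expected gap. Repeating it $\lceil\log_2(\Delta/\varepsilon)\rceil$ times proves the second claim. □

## C Lower Bound Analysis for Section 6

By translating and rescaling, assume $x^\phi=0$ and $\Theta=1$, so that $\varepsilon\le\bar L/10$. The term $n$ comes from a standard argument.

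**Lemma C.1.** *$T>n/4$.*

*Proof.* In one dimension, let $f_i(x)=\frac{L_i}2x^2-\mathbf 1\{i=i^*\}\,n\bar L\varsigma x$, where $i^*\in[n]$ and $\varsigma\in\{\pm1\}$ are uniform. The objective gap is $\frac{\bar L}2(x-\varsigma)^2$, so a successful output has sign $\varsigma$.

Run the algorithm without the linear term. If $T\le n/4$, this run queries $i^*$ with probability at most $1/4$, and outputs the sign $\varsigma$ with probability at most $1/2$. Unless it queries $i^*$, it coincides with the true run. So the success probability is at most $3/4$. □

**Parameters.** Let $k$ attain the maximum in (1.2), and let $M=M_k>0$. There are a set $I\subseteq[k]$ of size $q\ge k/2$ and a sign $\varsigma$ such that one of the following holds:

- $\varsigma=+1$, and $L_i\ge nM/2$ for all $i\in I$;
- $\varsigma=-1$, and $l_i\ge nM/2$ for all $i\in I$.

Let $b=\max\{1,\lfloor\sqrt{\min\{q/4,\Lambda/M\}}\rfloor\}$. Since $\min\{k,1+\Lambda/M\}\le1+8(b+1)^2\le36b^2$, we have $\nu_k\le6bM$. The definition of $b$ and $M\le2\bar L$ also give

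$$b^2\le q,\qquad Mb^2\le2\bar L,\qquad M(b^2-b)\le\bar l.\tag{C.1}$$

For an absolute constant $c\in(0,\frac1{100}]$ fixed below, set

$$\gamma=cMb,\qquad K=\Big\lfloor\frac1{24}\sqrt{\gamma/\varepsilon}\Big\rfloor,\qquad\lambda=\log_2(2+2304\,n^3K^4).$$

Then

$$\Gamma/\sqrt\varepsilon=O(q(K+1))\qquad\text{and}\qquad\lambda=O(\log(n\bar L/\varepsilon)).\tag{C.2}$$

If $K<16\lambda$, Lemma C.1 already proves the theorem. From now on, assume $K\ge16\lambda$.

**The Tree.** Take the complete binary tree of depth $K$. The vector $x$ has one coordinate for each internal node, and we put $x_v=0$ for leaves $v$. For an edge $e$ from a parent $v$ to a child $v'$, define $a_e$ by $\langle a_e,x\rangle=(x_v-x_{v'})/3$. Degrees are at most 3, so $\sum_ea_ea_e^T\preceq\mathrm{Id}$.

Let $h=1/(12K^{3/2})$, and call $e$ *active at $x$* if $\langle a_e,x\rangle>h$. When $\|x\|\le4n$, at most $16n^2/h^2=2304n^2K^3$ edges are active.

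For a set $E$ of edges, define

$$G_E(x)=\max\Big\{\sum_{e\in E}\alpha_e\big(\langle a_e,x\rangle-h\big)-\tfrac12\|\alpha\|^2\ :\ \alpha\in\mathbb R_{\ge0}^E,\ \|\alpha\|\le2\Big\}.$$

The maximizer is the vector $((\langle a_e,x\rangle-h)_+)_{e\in E}$, scaled down to norm 2 if necessary. All functions below have Lipschitz gradients, and Hessian inequalities are meant almost everywhere. The function $G_E$ has these properties:

- it is 2-Lipschitz, $G_E(0)=0$, and $0\preceq\nabla^2G_E\preceq\sum_{e\in E}a_ea_e^T$;
- it equals $\frac12\sum_{e\in E}(\langle a_e,x\rangle-h)_+^2$ when $\|x\|\le2$;
- its value and gradient at $x$ depend on $E$ only through the edges of $E$ active at $x$.

To make distant queries useless, let $\chi:\mathbb R^d\to[0,1]$ be a fixed smooth cutoff applied to $\|x\|/n$, equal to 1 for $\|x\|\le2n$ and to 0 for $\|x\|\ge4n$. Then $\|\nabla\chi\|=O(1/n)$ and $\|\nabla^2\chi\|=O(1/n^2)$. So for an absolute constant $C\ge1$,

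$$\|\nabla^2(\chi G_E)-\chi\nabla^2G_E\|\le C/n,\tag{C.3}$$

and the left side vanishes for $\|x\|<2n$.

Let $P(x)=\frac12(\|x\|-1)_+^2$. It is convex and 1-smooth, and $\nabla^2P\succeq\frac12\mathrm{Id}$ for $\|x\|\ge2$. Therefore

$$\widehat G_E=\chi G_E+\frac{2C}nP$$

is convex and $4C$-smooth. We fix $c=1/(100C)$.

**The Instance.** Choose a uniformly random path $\mathcal P$ from the root to a leaf. Let $(s_0,s_1)=(b^2-b,\,b^2)$ if $\varsigma=+1$, and $(s_0,s_1)=(b^2,\,b^2-b)$ if $\varsigma=-1$.

Independently for each edge $e$, choose a uniform subset $O_e\subseteq I$, of size $s_1$ if $e\in\mathcal P$ and of size $s_0$ otherwise. Let $E_i=\{e:i\in O_e\}$, and let $E_{\rm all}$ be the set of all edges. Define

$$f_i(x)=\varsigma cM\Big(n\mathbf 1\{i\in I\}\,\widehat G_{E_i}(x)-s_0\pi_i\,\widehat G_{E_{\rm all}}(x)\Big)+\frac{L_i}2P(x)-\frac{\gamma h}3x_{\rm root}.$$

Here $\pi_i=l_i/\bar l$ if $\varsigma=+1$, and $\pi_i=L_i/\bar L$ if $\varsigma=-1$. If $\varsigma=+1$ and $\bar l=0$, then $s_0=0$ and the term containing $\pi_i$ is omitted.

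**Lemma C.2.** *Each $f_i$ is $L_i$-upper and $l_i$-lower smooth. The average $f$ is convex and has a minimizer of norm at most 1. Every $\varepsilon$-approximate minimizer has norm at most 2 and activates an edge of $\mathcal P$ of depth at least $K/2$.*

*Proof.* We use (C.1) and the choice of $I$. If $\varsigma=+1$, the eigenvalues of $\nabla^2f_i$ lie in $[-4cC\,l_i,\ (8cC+\frac12)L_i]$. If $\varsigma=-1$, they lie in $[-8cC\,l_i,\ (8cC+\frac12)L_i]$. Both intervals are contained in $[-l_i,L_i]$.

The average is

$$f=\varsigma cM\chi\Big(\sum_{i\in I}G_{E_i}-s_0G_{E_{\rm all}}\Big)+\kappa P-\frac{\gamma h}3x_{\rm root},\qquad\text{with}\quad\kappa\ge\frac{\bar L}2-2cCM\ge\frac{\bar L}4.$$

For $\|x\|\le2$, the edges off the path cancel. Since $\sum_{e\in\mathcal P}\langle a_e,x\rangle=x_{\rm root}/3$, on this ball we have

$$f(x)=\gamma\sum_{e\in\mathcal P}\Big(\tfrac12\big(\langle a_e,x\rangle-h\big)_+^2-h\langle a_e,x\rangle\Big)+\kappa P(x),\tag{C.4}$$

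which is convex. For $\|x\|>2$, use (C.3) and the fact that each edge lies in at most $b^2$ of the sets $E_i$. The smallest eigenvalue of $\nabla^2f$ is then at least

$$\frac\kappa2-cM(b^2+2C)\ge\frac{\bar L}8-6cC\bar L>0.$$

So $f$ is convex on $\mathbb R^d$.

Each summand in (C.4) is minimized when $\langle a_e,x\rangle=2h$. Let $x^*$ equal $6h(K-j)$ at the path node of depth $j$, and zero off the path. It minimizes every summand, and $\|x^*\|^2\le36h^2K^3=1/4$. It is therefore a local, and hence global, minimizer of $f$.

On the sphere $\|x\|=2$, the gap is at least $\kappa/2>\varepsilon$. By convexity it also exceeds $\varepsilon$ outside the sphere. Inside, each inactive path edge contributes at least $\gamma h^2/2$ to the gap. More than $K/2$ such edges would give a gap above $K\gamma h^2/4=\gamma/(576K^2)\ge\varepsilon$. So at least $K/2$ path edges are active, and one of them has depth at least $K/2$. □

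The next lemma says that a few bits of $O_e$ rarely reveal whether $e$ is on the path.

**Lemma C.3.** *Let $0<\tau\le1$ and $m=\lfloor\tau^2q/24\rfloor$. Uniform strings in $\{0,1\}^q$ with $b^2-b$ ones and with $b^2$ ones can be coupled so that their first $m$ bits agree with probability at least $1-\tau$.*

*Proof.* We may assume $m\ge1$. Then $q\ge24$, so $b^2\le q/4$. Let $s=b^2-b$. We bound the KL divergence of the first $m$ bits of the first string from those of the second.

Consider a prefix of fewer than $m$ bits of the first string. It leaves $N\ge q/2$ positions, containing some number $a$ of ones. Given this prefix, the next bit has mean $a/N$ under the first law and $p=(a+b)/N\le1/2$ under the second. The conditional divergence is at most

$$\frac{(b/N)^2}{p(1-p)}\le\frac4q\cdot\frac{b^2}{a+b}.$$

If $b=1$, then $b^2/(a+b)=1$. If $b\ge2$, then $s\ge b^2/2$, and $s-a$ is hypergeometric with mean and variance at most $s/4$. Chebyshev's inequality gives $\Pr[a<s/2]\le4/s$. Hence

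$$\mathbb E\Big[\frac{b^2}{a+b}\Big]\le b^2\Big(\frac2s+\frac4s\Big)\le12.$$

By the chain rule, the total divergence is at most $48m/q$. By Pinsker's inequality [6], the total variation distance is at most $\sqrt{24m/q}\le\tau$. Couple the prefixes optimally, and complete each string from its conditional law. □

*Proof of Theorem 6.1.* Let $\tau=1/(32\lambda)$, let $m$ be as in Lemma C.3, and let $r=\lfloor K/(8\lambda)\rfloor$. We show that an algorithm with $T\le(m+1)r$ succeeds with probability less than $1/2$. Since $(m+1)r=\Omega(qK/\lambda^3)$, the theorem then follows from (C.2) and Lemma C.1.

*Generating the replies.* Say that a query $(i,x)$ with $i\in I$ and $\|x\|<4n$ *inspects* the edges active at $x$. Other queries inspect nothing. The reply is determined by the query and the bits $\mathbf 1\{i\in O_e\}$ of the inspected edges.

For each edge, independently of the other edges and of $\mathcal P$, draw strings $(X_e^0,X_e^1)$ with $s_0$ and $s_1$ ones from the coupling in Lemma C.3. Call $e$ *exceptional* if their first $m$ bits differ. When $e$ is inspected with its $j$-th distinct index, answer with bit $j$ of $X_e^1$ if $e\in\mathcal P$, and with bit $j$ of $X_e^0$ otherwise. Repeated indices get the same answer as before. By exchangeability, this produces the correct joint law of the path and the output.

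The expected number of exceptional path edges is at most $\tau K$. By Markov's inequality, with probability at least $3/4$ there are at most $r$ of them. Call such a path *good*.

*Counting the outputs.* Fix all the strings and the algorithm's random bits, so that the run depends only on $\mathcal P$. Number the edges in order of first inspection, breaking ties in a fixed way. Since $T\le nK$, fewer than $2^\lambda-1$ edges are numbered. Divide the queries into $r$ rounds of at most $m+1$ queries each. For a good path, record the following $2r$ numbers:

1. for each round, the number of the deepest path edge inspected up to and including the round's first query, or 0 if there is none;
2. the numbers of all inspected exceptional path edges, padded with zeros to length $r$.

This record determines the run. Indeed, suppose the run has been reconstructed up to the start of a round. The round's first query is then known. An edge inspected up to and including that query is on the path exactly when it is the edge recorded for this round or one of its ancestors. So we know which string to use for all these edges.

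Any other edge is inspected at most $m$ times by the end of the round. If it is not exceptional, both strings give the same answers. If it is exceptional, the second list tells us which string to use. Hence the whole round can be reconstructed.

It follows that good paths produce at most $2^{2r\lambda}\le2^{K/4}$ different outputs.

*Conclusion.* An output of norm at most 2 activates at most $2^\lambda$ edges. An edge of depth at least $K/2$ lies on at most a $2^{-K/2}$ fraction of all paths. By Lemma C.2 and $K\ge16\lambda$, the success probability is at most

$$\frac14+2^{K/4}\cdot2^\lambda\cdot2^{-K/2}\le\frac14+2^{-3\lambda}<\frac12.\qquad\square$$
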